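# The Rate of a Newton-Kurchatov-Type Method at Non-Differentiable Solutions in Banach Spaces: Stronger Kinks Can Give Faster Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Newton-Kurchatov-type method at a regular solution lying on finitely many absolute-value kinks, for sequences that approach the kinks transversally. A generalized Perron root $\sigma$ measures the strength of the kinks. If $\sigma<1/2$, convergence is at best linear. The convergence conditions of Argyros and George force this case. If $\sigma>1/2$, then after a suitable change of the quadratic terms an open set of starting points gives R-order $\sqrt2$. For one kink with slope ratio $\kappa>1$ the threshold is $\kappa=3$. Below it, the convergence factor is exactly $(\kappa-1)/(2\kappa)$. Above it, under explicit non-degeneracy conditions on the equation and the starting points, the exact R-order is $\sqrt2$ or $2^{1/m}$, where $m$ is the least odd integer with $((\kappa-1)/2)^m>\kappa$.

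**Keywords:** Banach spaces, Newton-Kurchatov-type method, Non-differentiable equations, Order of convergence

**2010 AMS:** 65J15, 65H10, 49M15.

## 1. Introduction

Let $X,Y$ be real Banach spaces and let $\Omega\subseteq X$ be open and convex. Consider the equation

$$H(x):=F(x)+G(x)=0, \tag{1.1}$$

where $F:\Omega\to Y$ is differentiable and $G:\Omega\to Y$ need not be. Combining the derivative of $F$ with Kurchatov's symmetric divided difference [1] of $G$ gives the Newton-Kurchatov-type method

$$x_{n+1}=x_n-M_n^{-1}H(x_n),\qquad M_n=F'(x_n)+[x_{n-1},2x_n-x_{n-1};G]. \tag{1.2}$$

For $F=0$ this is Kurchatov's method.

Quadratic convergence of (1.2) is known under Lipschitz conditions on the divided differences, see [2] and its references. Those conditions make $G$ differentiable. Hernández-Verón and Rubio [3], and then Argyros and George [4], allowed $G$ to be non-differentiable at the solution $x^\star$. They obtained linear error bounds when the jumps of the divided differences are small.

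A linear error bound leaves the true speed open. In the closest work on that issue, Potra, Qi and Sun [5] showed that the scalar secant method remains superlinear, in a multistep sense, at a kink. Kurchatov's method is the faster of the two for smooth equations, so one might expect it to be superlinear at least when the kink is weak.

We ask how the speed of (1.2) depends on the strength of the kinks at $x^\star$. The answer reverses that expectation. We work under conditions $(K_1)$–$(K_3)$ below, with sequences that converge transversally to the kinks. For scalar equations this includes every convergent sequence that does not hit $x^\star$. The strength $\sigma$ is defined in (2.1). For one kink, $\kappa=(1+\sigma)/(1-\sigma)$ is the ratio of the one-sided slopes. We prove the following.

(a) If $\sigma<1/2$, convergence is at best linear. For every linearization with $\sigma>1/2$, there are quadratic terms for which an open set of starting points gives R-order $\sqrt2$ (Theorem 2.3).

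(b) For one kink with $1<\kappa<3$, the convergence factor is $(\kappa-1)/(2\kappa)$. For $\kappa>3$ outside an explicit sequence of values, and with non-degenerate second derivatives, starting close to $x^\star$ along generic directions gives exact R-order $\sqrt2$ or $2^{1/m}$ (Theorem 2.7 and Proposition 2.8). All the orders $2^{1/2},2^{1/3},2^{1/5},2^{1/7},\dots$ occur.

(c) The hypotheses of [4] imply $\sigma<1/2$ (Proposition 2.9). Hence the linear order obtained there is exact for these sequences.

We know of no earlier result giving this threshold or these orders.

Section 2 contains the analysis and Section 3 the examples. Absolute values, products and inequalities of vectors in $\mathbb R^d$ are componentwise. We write

$$e_n=x_n-x^\star,\qquad r_n=\|e_n\|+\|e_{n-1}\|.$$

The *exact R-order* is $\lim(-\log\|e_n\|)^{1/n}$. The notation $a\asymp b$ means that $a=O(b)$ and $b=O(a)$.

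## 2. Local convergence analysis

Let $\mathcal D$ be the set of diagonal $d\times d$ matrices with entries in $[-1,1]$. A *signature* is a diagonal matrix with diagonal entries $\pm1$. The following conditions are assumed throughout.

$(K_1)$ $G(x)=\Phi(x,|g(x)|)$, where $F$, $g:\Omega\to\mathbb R^d$ and $\Phi:\Omega\times\mathbb R^d\to Y$ are of class $C^2$. Moreover, $H(x^\star)=0$ and $g(x^\star)=0$.

$(K_2)$ With $\Phi_1,\Phi_2$ the partial derivatives of $\Phi$, the operator $A=F'(x^\star)+\Phi_1(x^\star,0)$ is invertible, $B=-A^{-1}\Phi_2(x^\star,0)$ is injective, and $\Lambda=g'(x^\star)$ is surjective.

$(K_3)$ With $C=\Lambda B$, the matrix $I-DC$ is invertible for every $D\in\mathcal D$.

The representation in $(K_1)$ follows the abs-normal form of [6]. Condition $(K_3)$ says that all the generalized derivatives $A(I-BD\Lambda)$ of $H$ at $x^\star$ are invertible. We use the integral divided difference

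$$[x,y;G]=\int_0^1J(y+t(x-y))\,dt,\qquad J(x)=\Phi_1(x,|g(x)|)+\Phi_2(x,|g(x)|)\operatorname{diag}(\operatorname{sgn}g(x))\,g'(x).$$

The chain rule gives $[x,y;G](x-y)=G(x)-G(y)$.

The strength of the kinks is

$$\sigma=\sup_{v>0}\ \min_i\frac{|(Cv)_i|}{v_i}. \tag{2.1}$$

This is Rump's max–min formula for the sign-real spectral radius [7], restricted to positive vectors. Essentially the same restriction was considered by Radons [8, Section 5]. If $C$ is nonnegative and irreducible, then $\sigma$ is its Perron root, by the Collatz–Wielandt formula.

For $\tau>0$ define the open cone

$$\mathcal T_\tau=\{e\in X:\ \min_i|(\Lambda e)_i|>\tau\|e\|\}.$$

We say that $\{x_n\}$ *converges transversally* if $x_n\to x^\star$ and $e_n\in\mathcal T_\tau$ for some $\tau$ and all large $n$. Finally, put

$$z_n=\Lambda e_n,\qquad \mu_{n,i}=\max\{|z_{n,i}|,|z_{n,i}-z_{n-1,i}|\},\qquad u_{n,i}=\frac{z_{n,i}}{\mu_{n,i}},\qquad U_n=\operatorname{diag}(u_n),$$

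where $0/0=0$. The estimates below hold uniformly over all pairs $(x_{n-1},x_n)$ with $r_n$ small. Their constants depend only on the equation and on the parameters named in the hypotheses.

We begin with the structure of $M_n$.

**Lemma 2.1.** *There is $D_n=\operatorname{diag}(\theta_n)\in\mathcal D$ such that*

$$A^{-1}M_n=I-BD_n\Lambda+O(r_n),\qquad \mu_{n,i}\,|\theta_{n,i}-u_{n,i}|=O(r_n^2).$$

*Moreover, $M_n$ has a uniformly bounded inverse.*

*Proof.* Set

$$\theta_{n,i}=\frac12\int_{-1}^1\operatorname{sgn}g_i\big(x_n+t(x_n-x_{n-1})\big)\,dt.$$

The first estimate follows because $F',g',\Phi_1,\Phi_2$ are locally Lipschitz.

Write $z=z_{n,i}$ and $h=z_{n,i}-z_{n-1,i}$. Then $u_{n,i}=\frac12\int_{-1}^1\operatorname{sgn}(z+th)\,dt$. On the segment, $g_i$ differs from $z+th$ by at most some $\eta=O(r_n^2)$. So the two signs can differ only where $|z+th|\le\eta$.

This set has measure at most $4\eta/\mu_{n,i}$. Indeed, if $|h|\ge|z|/2$, its measure is at most $2\eta/|h|$. If $|h|<|z|/2$, it is empty unless $|z|\le2\eta$, and its measure is at most $2$. This proves the second estimate.

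Finally, $(I-BD\Lambda)^{-1}=I+B(I-DC)^{-1}D\Lambda$ is bounded on the compact set $\mathcal D$, and the Banach lemma applies. $\square$

For a signature $S$, define the smooth branch $H_S(x)=F(x)+\Phi(x,Sg(x))$. Its derivative at $x^\star$ is $A(I-BS\Lambda)$. Put

$$Q_S(e)=\tfrac12H_S'(x^\star)^{-1}H_S''(x^\star)(e,e).$$

**Lemma 2.2.** (a) *We have*

$$e_{n+1}=B(I-D_nC)^{-1}(|z_n|-D_nz_n)+O(r_n\|e_n\|). \tag{2.2}$$

*In particular, $\|e_{n+1}\|\le L\|e_n\|$ for a constant $L$.*

(b) *If $e_{n-1},e_n\in\mathcal T_\tau$, then (2.2) holds with $U_n$ in place of $D_n$.*

(c) *Fix $\delta>0$. If all components of $Sz_{n-1}$ and $S(2z_n-z_{n-1})$ are at least $\delta r_n>0$, then $e_{n+1}=Q_S(e_n)+o(\|e_n\|^2)$ as $r_n\to0$.*

*Proof.* (a) Taylor's formula gives $A^{-1}H(x_n)=e_n-B|z_n|+O(\|e_n\|^2)$. Hence

$$A^{-1}M_ne_{n+1}=A^{-1}\big(M_ne_n-H(x_n)\big)=B(|z_n|-D_nz_n)+O(r_n\|e_n\|).$$

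Now use Lemma 2.1 and the identity $(I-BD\Lambda)^{-1}B=B(I-DC)^{-1}$.

(b) Here $\mu_{n,i}\ge(|z_{n,i}|+|z_{n-1,i}|)/3\ge\tau r_n/3$. Thus $D_n-U_n=O(r_n)$.

(c) Averaging the two hypotheses shows that the components of $Sz_n$ are at least $\delta r_n$. So $r_n=O(\|e_n\|)$. For small $r_n$ we have $Sg>0$ on the segment from $x_{n-1}$ to $2x_n-x_{n-1}$, and there $J=H_S'-F'$. The segment is centered at $x_n$, so

$$M_n=H_S'(x^\star)+H_S''(x^\star)e_n+o(\|e_n\|).$$

Therefore $M_ne_{n+1}=M_ne_n-H_S(x_n)=\frac12H_S''(x^\star)(e_n,e_n)+o(\|e_n\|^2)$. $\square$

Thus a step is quadratic when its segment stays clear of the kinks. For this to happen, the *previous* step must have been slow: it must cover less than half the distance to every kink. Weak kinks do not slow the method down that much, and this is the source of the threshold.

**Theorem 2.3.** (a) *If $\sigma<1/2$, then every transversally convergent sequence generated by (1.2) satisfies*

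$$\liminf_{n\to\infty}\frac{\|e_{n+1}\|}{\|e_n\|}>0.$$

(b) *If $\sigma>1/2$, one can add to $F$ a continuous homogeneous quadratic polynomial in $x-x^\star$ so that the following holds. There is an open set of starting pairs, with $(x^\star,x^\star)$ in its closure, from which (1.2) converges transversally with exact R-order $\sqrt2$. The addition does not change $A$, $B$ or $\Lambda$.*

*Proof.* (a) Suppose that $\|e_{n+1}\|/\|e_n\|\to0$ along a subsequence. Refining it, we may assume

$$U_n\to U,\qquad U_{n-1}\to U',\qquad z_n/\|e_n\|\to z,$$

where $|z_i|\ge\tau$ for all $i$. Lemma 2.2(b) and the injectivity of $B$ give $Uz=|z|$. Hence $\mu_{n,i}/\|e_n\|\to|z_i|$.

After a further refinement, $z_{n-1}/\|e_n\|\to z'$ with $|z-z'|\le|z|$. Transversality gives $\|e_{n-1}\|=O(\|e_n\|)$ and $|z_i'|\ge\tau/L$. So $z'$ has the same signs as $z$, and $0<|z'|\le2|z|$.

Apply $\Lambda$ to the formula of Lemma 2.2(b) at index $n-1$, divide by $\|e_n\|$, and pass to the limit. We obtain $z=Cv$, where $(I-U'C)v=|z'|-U'z'$. Since $U'z'\ge0$,

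$$v=|z'|-U'z'+U'z=(I-|U'|)|z'|+|U'||z|.$$

Thus $0<v\le2|z|=2|Cv|$. This gives $\sigma\ge1/2$, a contradiction.

(b) Choose $v>0$ with $2|Cv|>v$, and a signature $S$ with $SCv=|Cv|$. Put $p=Bv$. Choose $q\in X$ with $\Lambda q=Sv$, and a bounded linear functional $\phi$ with $\phi(p)=1$. Add to $F(x^\star+e)$ the term

$$H_S'(x^\star)\big(\phi(e)^2q-Q_S(e)\big).$$

For the new equation, $Q_S(e)=\phi(e)^2q$.

Fix $\tau$ with $p,q\in\mathcal T_\tau$. For $0<\varepsilon\le\eta$, let $V$ be the open set of pairs $(e_{n-1},e_n)$ such that

$$e_{n-1}\in\mathcal T_\tau,\qquad \|e_{n-1}\|<\varepsilon,\qquad \|e_n/t-q\|<\eta\ \text{ for some }\ 0<t<\eta\|e_{n-1}\|.$$

For such a pair and small $\eta$, we have $e_n\in\mathcal T_\tau$ and $U_n=O(\eta)$. Lemma 2.2(b) gives $e_{n+1}=t(p+O(\eta))$. Consequently,

$$Sz_n=t(v+O(\eta)),\qquad S(2z_{n+1}-z_n)=t(2|Cv|-v+O(\eta)).$$

Fix $\eta$ so small that $e_{n+1}\in\mathcal T_\tau$, that $\|e_{n+1}\|\le\frac12\|e_{n-1}\|$, and that Lemma 2.2(c) applies at index $n+1$ with a fixed $\delta$. Then

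$$e_{n+2}=\phi(e_{n+1})^2(q+o(1))\qquad(\varepsilon\to0).$$

So $(e_{n+1},e_{n+2})\in V$ if $\varepsilon$ is small. A sequence started in $V$ therefore converges transversally. For even $n$ it satisfies $\|e_{n+1}\|\asymp\|e_n\|$ and $\|e_{n+2}\|\asymp\|e_n\|^2$, which gives the order. $\square$

When $C$ is nonnegative and primitive, we can identify an attracting linear regime and its factor.

**Proposition 2.4.** *Let $C$ be nonnegative and primitive, with Perron root $\rho<1/2$. There is an open set of starting pairs, with $(x^\star,x^\star)$ in its closure, from which (1.2) converges transversally and $\|e_{n+1}\|/\|e_n\|\to\rho/(1+\rho)$.*

*Proof.* Let $Cv=\rho v$ with $v>0$, and put $\ell=\rho/(1+\rho)$. Near the ray through $(v,\ell v)$ define

$$\Psi(z',z)=C(I-UC)^{-1}(I-U)z,\qquad U=\operatorname{diag}\big(z_i/(z_i'-z_i)\big).$$

This map is smooth and positively homogeneous, and $\Psi(v,\ell v)=\ell^2v$. The vector $z^+=\Psi(z',z)$ solves $z^+=C(z-U(z-z^+))$.

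Substitute $z'=v(1+\xi')$, $z=\ell v(1+\xi)$ and $z^+=\ell^2v(1+\xi^+)$. To first order, the diagonal of $U$ is $\rho+\rho(1+\rho)(\xi-\xi')$. The linearized equation is therefore

$$\xi^+=P\big[\rho^2\xi^++(1+\rho)(1-2\rho)\xi+\rho(1+\rho)\xi'\big],\qquad P=\rho^{-1}\operatorname{diag}(v)^{-1}C\operatorname{diag}(v).$$

Consider the derivative of $(z',z)\mapsto\ell^{-1}(z,\Psi(z',z))$ at its fixed point $(v,\ell v)$. Its eigenvalues are the roots $\zeta$ of

$$\zeta^2=\nu\big[\rho^2\zeta^2+(1+\rho)(1-2\rho)\zeta+\rho(1+\rho)\big],$$

where $\nu$ runs over the eigenvalues of $P$. The three coefficients in the bracket are positive and sum to $1$. Hence $|\nu|<1$ implies $|\zeta|<1$. The only other eigenvalue of $P$ is the simple eigenvalue $\nu=1$. It gives $\zeta=-\rho/(1-\rho)$ and $\zeta=1$, and the latter belongs to the radial direction.

The induced map on rays is thus a contraction, with some factor $\gamma<1$ in a suitable norm, on a small open ball $W$ about the ray $\omega^\star$ of $(v,\ell v)$. Let $\omega_n$ be the ray of $(z_{n-1},z_n)$, and fix $\tau$ with $Bv\in\mathcal T_\tau$. If $\omega_n\in W$ and $e_{n-1},e_n\in\mathcal T_\tau$, then Lemma 2.2(b) gives

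$$\|\omega_{n+1}-\omega^\star\|\le\gamma\|\omega_n-\omega^\star\|+O(r_n),\qquad \frac{e_{n+1}}{\|z_n\|}=\frac{Bv}{(1+\rho)\|v\|}+O(\|\omega_n-\omega^\star\|+r_n).$$

If $W$ is small and $r_n$ is then small enough, these imply $\omega_{n+1}\in W$, $e_{n+1}\in\mathcal T_\tau$ and $\|z_{n+1}\|\le\frac12\|z_n\|$.

Start with $\omega_0\in W$, $e_{-1},e_0\in\mathcal T_\tau$ and $r_0$ small. By induction, $r_n=O(2^{-n}r_0)$ and the two estimates hold for all $n$. They give $\omega_n\to\omega^\star$, and then $\|e_{n+1}\|/\|e_n\|\to\ell$. $\square$

We now treat one kink, $d=1$. Then $B$ is a vector $b\in X$, $\Lambda$ is a functional $\lambda$, and $C$ is the number $c=\lambda(b)$. Replacing $g$ by $-g$ if necessary, we have $c=\sigma$, and $(K_3)$ means $c<1$. **From here through Proposition 2.8 we assume $d=1$ and $c>0$.** Put

$$\kappa=\frac{1+c}{1-c},\qquad k=\frac c{1-c}=\frac{\kappa-1}2,\qquad \ell=\frac c{1+c}=\frac{\kappa-1}{2\kappa},\qquad \beta=\lambda(Q_+(b)).$$

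The derivatives of the two branches in the direction $b$ are $(1\mp c)Ab$. So $\kappa$ is the ratio of the slopes, and $g>0$ is the flatter side. The sign of $\beta$ tells on which side a Newton step from $x^\star+tb$ lands, for small $t>0$. Define

$$\psi(u)=\frac{c(1-|u|)}{1-cu},\qquad T(u)=\begin{cases}\ell(1+u),&-1\le u<0,\\ k(1-u),&0<u\le1.\end{cases}$$

The next lemma reduces the method to the piecewise affine map $T$.

**Lemma 2.5.** (a) *If $r_0$ is small, then (1.2) is well defined and $r_n=O(\gamma^nr_0)$ for some $\gamma<1$.*

(b) *If $e_{n-1},e_n\in\mathcal T_\tau$, then*

$$\frac{e_{n+1}}{|z_n|}=\psi(u_n)\frac bc+O(r_n),\qquad u_{n+1}=\min\{1,T(u_n)\}+O(r_n). \tag{2.3}$$

*Proof.* (a) By Lemma 2.1, $|z_n||\theta_n-u_n|=O(r_n^2)$. So (2.2) gives $e_{n+1}=\psi(u_n)|z_n|b/c+O(r_n^2)$, where $0\le\psi\le c$. Use the equivalent norm $\|e\|_*=|\lambda(e)|+\varepsilon\|e\|$, with $c+\varepsilon\|b\|<1$. Then

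$$\|e_{n+1}\|_*\le(c+\varepsilon\|b\|)\|e_n\|_*+O(r_n^2)\le\gamma^2\max\{\|e_n\|_*,\|e_{n-1}\|_*\}$$

for some $\gamma<1$ and all small $r_n$. Induction proves (a).

(b) The first formula is Lemma 2.2(b). It gives $t:=z_{n+1}/|z_n|=\psi(u_n)+O(r_n)$. Now

$$u_{n+1}=\frac{t}{\max\{|t|,|t-\operatorname{sgn}z_n|\}}$$

is a Lipschitz function of $t$. The second formula follows from the identities $\psi/(1+\psi)=\ell(1+u)$ for $u<0$ and $\psi/(1-\psi)=k(1-u)$ for $u>0$. $\square$

For $u>0$ we have

$$T(u)-c=-k(u-c). \tag{2.4}$$

The fixed point $c$ therefore attracts for $\kappa<3$ and repels for $\kappa>3$.

In the repelling case we follow an orbit until it leaves $(-1,1)$. As its initial point $a_0$ we allow a number with $0<|a_0|<1$, or one of the symbols $0^\pm$, with $T(0^+)=k$ and $T(0^-)=\ell$. Put $a_{j+1}=T(a_j)$, and let $N\ge1$ be the first index with $a_N\ge1$. The numbers $a_1,\dots,a_N$ are positive.

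**Lemma 2.6.** *Suppose that $N$ is finite and $b,e_{n-1},e_n\in\mathcal T_\tau$. There are constants $\gamma_j>0$ such that the following hold uniformly as $r_n\to0$ and $u_n\to a_0$.*

(a) *$e_{n+j}/|z_n|\to\gamma_jb$ for $1\le j\le N$.*

(b) *If $a_N>1$, then $e_{n+N+1}/z_n^2\to\gamma_N^2Q_+(b)$.*

(c) *If $a_N=1$, then $u_{n+N+1}\to0$ and $\max\{0,-z_{n+N+1}\}=O(z_n^2)$.*

*Proof.* We have $\psi(a_j)>0$ for $j<N$. Induction with (2.3) shows, for $1\le j\le N$, that $e_{n+j}\in\mathcal T_\tau$ and $u_{n+j}\to\min\{1,a_j\}$. It also gives (a), with $\gamma_j=\psi(a_0)\cdots\psi(a_{j-1})/c$. In particular, $r_{n+N}\asymp|z_n|$.

Since $T\le\ell<1$ on the negative side, $z_{n+N-1}>0$. Moreover,

$$\frac{z_{n+N}}{z_{n+N-1}}\to\psi(a_{N-1})=\frac{a_N}{1+a_N}.$$

If $a_N>1$, this limit exceeds $1/2$. Lemma 2.2(c) then applies at index $n+N$ and gives (b).

If $a_N=1$, apply (2.3) at index $n+N$. Since $T(1)=0$ and $\psi\ge0$, we obtain (c). $\square$

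For $\kappa>3$, let $m$ be the least odd positive integer with $k^m>\kappa$. Since $1<k<\kappa$, it exists and $m\ge3$. We call $\kappa$ *resonant* if $k^{m-2}=\kappa$. The resonant values form a sequence that decreases from $2+\sqrt5$ to $3$.

**Theorem 2.7.** *Let $d=1$ and $c>0$. Let $\{x_n\}$ be generated by (1.2) and converge transversally.*

(a) *If $\kappa<3$, then*

$$\lim_{n\to\infty}\frac{\|e_{n+1}\|}{\|e_n\|}=\frac{\kappa-1}{2\kappa}. \tag{2.5}$$

(b) *If $\kappa>3$, then either (2.5) holds or $\|e_{n+m}\|=O(\|e_n\|^2)$.*

(c) *In the second alternative of (b), suppose that $\kappa$ is not resonant. Then the exact R-order is $\sqrt2$ if $\beta>0$, and $2^{1/m}$ if $\beta<0$.*

*Proof.* Decreasing $\tau$, we may assume $b\in\mathcal T_\tau$.

Suppose first that $\limsup|u_n|<1$. By (2.3), this always holds when $\kappa<3$, since then $0\le T\le k<1$. The numbers $\psi(u_n)$ are eventually bounded away from zero, so $z_n>0$ for large $n$. Also, the minimum in (2.3) is eventually attained by $T(u_n)$. By (2.4),

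$$\limsup|u_{n+1}-c|=k\limsup|u_n-c|.$$

As $k\ne1$, it follows that $u_n\to c$. Since $\psi(c)=\ell$, we get $e_{n+1}/z_n\to\ell b/c$ and $z_{n+1}/z_n\to\ell$. This proves (2.5).

It remains to treat $\kappa>3$ with $\limsup|u_n|=1$. Since $T(\pm1)=0$, we then have $\liminf|u_n|=0$. We therefore compute the orbits of $0^\pm$.

For $a_0=0^+$, we have $N=1$ and $a_1=k>1$.

For $a_0=0^-$, we have $a_1=\ell=c-c\ell$. By (2.4), $a_j=c-(-k)^{j-1}c\ell$ for $1\le j\le N$. Thus $a_j<c$ for odd $j$, while

$$a_j-1=(1-c)\Big(\frac{k^{j+1}}{\kappa}-1\Big)\qquad\text{for even }j.$$

If $\kappa$ is not resonant, then $N=m-1$ and $a_N>1$. If it is resonant, then $N=m-3$ and $a_N=1$.

Call an index $j$ *quadratic* if $\|e_{j+1}\|\le L_1\|e_j\|^2$. By Lemma 2.6, we can fix $L_1$ and $\eta>0$ so that every large $n$ with $|u_n|<\eta$ is followed by a quadratic index $j\le n+m-1$:

- If $u_n>0$, take $j=n+1$.
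- If $u_n<0$ and $\kappa$ is not resonant, take $j=n+m-1$.
- If $u_n<0$, $\kappa$ is resonant and $z_{n+m-2}<0$, then Lemma 2.6(c) and transversality give $\|e_{n+m-2}\|=O(z_n^2)$. Take $j=n+m-3$.
- If $u_n<0$, $\kappa$ is resonant and $z_{n+m-2}>0$, then $u_{n+m-2}$ is small and positive. The first case gives $j=n+m-1$.

A large quadratic index $j$ satisfies $|u_{j+1}|<\eta$, so the argument repeats. Eventually, any $m$ consecutive indices contain a quadratic one. Together with $\|e_{n+1}\|\le L\|e_n\|$, this proves (b).

Under the hypotheses of (c), only the first two cases occur. Lemma 2.6 gives

$$\|e_{n+j}\|\asymp\|e_n\|\quad(1\le j\le N),\qquad \|e_{n+N+1}\|\asymp\|e_n\|^2,\qquad \operatorname{sgn}z_{n+N+1}=\operatorname{sgn}\beta.$$

After the first such block, all blocks therefore have the same length $N+1$. This length is $2$ if $\beta>0$ and $m$ if $\beta<0$. Hence $-\log\|e_n\|\asymp2^{n/(N+1)}$. $\square$

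We next show that, under non-degeneracy conditions, transversality is typical, and so is the fast alternative in (b).

For $\kappa>3$, equation (2.4) and the inequality $\ell<c$ show that $N$ is finite for every $a_0\ne c$. Let $Z$ consist of $c$ and the numbers $a_0$ with $a_N=1$. This set is countable, because $T$ is at most two-to-one. Its complement in $(-1,0)\cup(0,1)$ is open. For $\kappa\le3$ put $Z=\emptyset$.

Call $(f,e)\in X\times X$ *admissible* if $\lambda(f)\lambda(e)\ne0$ and one of the following holds:

(i) $|\lambda(e)|<|\lambda(e-f)|$ and $\lambda(e)/|\lambda(e-f)|\notin Z$;

(ii) $|\lambda(e)|>|\lambda(e-f)|$ and $\lambda(Q_s(e))\ne0$, where $s=\operatorname{sgn}\lambda(e)$.

**Proposition 2.8.** *Let $d=1$ and $c>0$. Let $(f,e)$ be admissible, and put $x_{-1}=x^\star+tf$, $x_0=x^\star+te$. The following hold for all small $t>0$.*

(a) *If $\kappa<3$, then (1.2) converges transversally and (2.5) holds.*

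(b) *If $\kappa>3$ is not resonant and $\beta\ne0$, then (1.2) converges transversally with the exact R-order of Theorem 2.7(c).*

*If neither of the quadratic forms $\lambda\circ Q_\pm$ vanishes identically, the admissible pairs form an open dense set. This set has full measure when $\dim X<\infty$.*

*Proof.* By Lemma 2.5(a), the sequence converges and $r_n=O(t)$ uniformly in $n$. Choose $\tau$ so that $\mathcal T_\tau$ contains $f,e,b$. Require also that it contains $Q_s(e)$ in case (ii), and $Q_+(b)$ in part (b).

In case (i), $u_0=\lambda(e)/|\lambda(e-f)|$ does not depend on $t$, and we begin at $n=0$. In case (ii), Lemma 2.2(c) gives $e_1=t^2(Q_s(e)+o(1))\in\mathcal T_\tau$ and $u_1=O(t)$, and we begin at $n=1$.

(a) Fix $\bar u\in(k,1)$ that bounds $|u_n|$ at the initial index. Suppose that $e_{n-1},e_n\in\mathcal T_\tau$ and $|u_n|\le\bar u$. Since $\psi$ has a positive minimum on $[-\bar u,\bar u]$, formula (2.3) gives $e_{n+1}\in\mathcal T_\tau$ and $|u_{n+1}|\le k+O(t)\le\bar u$. So the convergence is transversal, and Theorem 2.7(a) applies.

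(b) Lemma 2.6(a) and (b) apply at the initial index. They produce a block of errors in $\mathcal T_\tau$ that ends with a quadratic step, after which $u_n=O(t)$. The lemma then applies again with $a_0=0^\pm$, and so on indefinitely. The convergence is therefore transversal and (2.5) fails. Apply Theorem 2.7(c).

Admissibility is an open condition. The other pairs lie in countably many closed hyperplanes and in the zero sets of the two quadratic forms. The last assertion follows, using Baire's theorem for density. $\square$

We return to arbitrary $d$ and compare with earlier work. Theorem 2.3 of [4] assumes its conditions $(C_3)$, $(C_5)$, $(C_8)$ and the inequality $p_0+p<1$. These provide an invertible operator $M$ and constants with $\alpha_0+\alpha_1<1$ such that

$$\begin{aligned}\|M^{-1}(F'(x^\star)+[y,2x-y;G])-I\|&\le\alpha_0,\\ \|M^{-1}([y,2x-y;G]-[x^\star,x;G])\|&\le\alpha_1\end{aligned} \tag{2.6}$$

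for all $x,y$ near $x^\star$. In the notation of [4], one may take $\alpha_0=w_0(r_0,\delta+r_0)$ and $\alpha_1=w(r_0,2r_0)$.

**Proposition 2.9.** *If (2.6) holds with $\alpha_0+\alpha_1<1$, then $\sigma<1/2$. Hence, under $(K_1)$–$(K_3)$ and the hypotheses of [4, Theorem 2.3], transversal convergence of (1.2) is never superlinear.*

*Proof.* Given a signature $S$, choose $e$ with $S\Lambda e>0$. Put $x=x^\star+te$ and let $t\downarrow0$. By Lemma 2.1, both $F'(x^\star)+[x^\star,x;G]$ and $F'(x^\star)+[x^\star,2x-x^\star;G]$ tend to $A(I-BS\Lambda)$. For $y=x^\star+\sqrt t\,e$, the operator $F'(x^\star)+[y,2x-y;G]$ tends to $A$. Thus (2.6) gives

$$\|M^{-1}A(I-BD\Lambda)-I\|\le\alpha_0,\qquad \|M^{-1}ABD\Lambda\|\le\alpha_1$$

for $D=S$. By convexity, these bounds hold for all $D\in\mathcal D$.

Suppose that $\sigma\ge1/2$, and let $0<s<1/2$. There is $v>0$ with $|Cv|\ge sv$, so $DCv=sv$ for some $D\in\mathcal D$. Put $q=Bv/\|Bv\|$ and $\bar q=M^{-1}Aq$. Then $BD\Lambda q=sq$, and the two bounds give

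$$\|(1-s)\bar q-q\|\le\alpha_0,\qquad s\|\bar q\|\le\alpha_1.$$

Hence $1\le\alpha_0+\alpha_1(1-s)/s$. Letting $s\uparrow1/2$ gives a contradiction. The last assertion follows from Theorem 2.3(a). $\square$

**Remark 2.10.** (a) Transversal convergence is never Q-superlinear, whatever the value of $\sigma$. Indeed, $\|e_n\|/\|e_{n-1}\|\to0$ gives $U_n\to0$, and then $\|e_{n+1}\|\asymp\|e_n\|$ by Lemma 2.2(b).

(b) Let $X=Y=\mathbb R$, $F=0$ and $1<\kappa<3$. By Lemma 2.5(a) and Theorem 2.7(a), Kurchatov's method started near $x^\star$ either hits $x^\star$ or converges linearly. The secant method is superlinear in the multistep sense of [5]. An arbitrarily weak kink therefore reverses the usual ranking of the two methods.

(c) Let $d=1$ and $\kappa=3$, and start as in case (i). Then $u_{n+1}=1-u_n+O(r_n)$ for $n\ge1$, and $\sum r_n=O(t)$. For small $t$, induction keeps $u_n$ away from $0$ and $1$ and keeps $e_n$ in $\mathcal T_\tau$. So $u_{2n}$ tends to some $u\in(0,1)$, and

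$$\frac{\|e_{n+2}\|}{\|e_n\|}\to\psi(u)\psi(1-u)=\frac{u(1-u)}{(1+u)(2-u)}\in\Big(0,\frac19\Big].$$

At the threshold, the linear factor thus depends on the starting points.

(d) We do not determine the exact order at resonant $\kappa$. For $d\ge2$, we do not treat $\sigma=1/2$, and we do not claim that superlinear convergence is typical when $\sigma>1/2$.

## 3. Numerical examples

**Example 3.1.** Let $X=Y=\mathbb R$, $F(x)=x+ax^2$ and $G(x)=-c|x|$, with $0<c<1$ and $x^\star=0$. Then $\beta=ac^2/(1-c)$, and (1.2) reads

$$x_{n+1}=\frac{c(1-|u_n|)|x_n|+ax_n^2}{1-cu_n+2ax_n}.$$

Inequalities (2.6) hold with $M=1+c$, $\alpha_0=2c/(1+c)$ and $\alpha_1=c/(1+c)$. By Proposition 2.9, they can be satisfied with $\alpha_0+\alpha_1<1$ exactly when $c<1/2$. So the smallness condition of [4] fails precisely at the threshold $\kappa=3$.

The table gives $x_n$ to three digits for $x_{-1}=0.1$ and $x_0=0.01$.

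| $n$ | $c=\frac13,\ a=1$ | $c=\frac34,\ a=1$ | $c=\frac34,\ a=-1$ |
|---|---|---|---|
| 1 | $3.12\cdot10^{-3}$ | $7.22\cdot10^{-3}$ | $7.32\cdot10^{-3}$ |
| 2 | $6.76\cdot10^{-4}$ | $1.97\cdot10^{-4}$ | $-2.28\cdot10^{-4}$ |
| 3 | $1.80\cdot10^{-4}$ | $1.47\cdot10^{-4}$ | $1.62\cdot10^{-4}$ |
| 4 | $4.35\cdot10^{-5}$ | $8.63\cdot10^{-8}$ | $1.03\cdot10^{-4}$ |
| 5 | $1.10\cdot10^{-5}$ | $6.47\cdot10^{-8}$ | $-4.26\cdot10^{-8}$ |
| 6 | $2.74\cdot10^{-6}$ | $1.67\cdot10^{-14}$ | $3.19\cdot10^{-8}$ |
| 7 | $6.87\cdot10^{-7}$ | $1.26\cdot10^{-14}$ | $2.02\cdot10^{-8}$ |
| 8 | $1.72\cdot10^{-7}$ | $6.30\cdot10^{-28}$ | $-1.63\cdot10^{-15}$ |

The weak kink, $\kappa=2$, gives the factor $1/4$. The strong kink, $\kappa=7$, squares the error every two or every three steps, according to the sign of $a$.

For $a<0$, Proposition 2.8 gives the following orders. The endpoints are rounded resonant values.

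| $\kappa$ | $(3.282,3.380)$ | $(3.380,3.581)$ | $(3.581,4.236)$ | $(4.236,\infty)$ |
|---|---|---|---|---|
| Exact R-order | $2^{1/9}$ | $2^{1/7}$ | $2^{1/5}$ | $2^{1/3}$ |

**Example 3.2.** Discretize $-x''=x^2+\mu|x|$, $x(0)=x(1)=0$, by central differences. This gives $F(x)=Ax-x^2$ and $G(x)=-\mu|x|$ on $\mathbb R^d$, with $x^\star=0$ and $A^{-1}$ entrywise positive. Let $\lambda_1$ be the least eigenvalue of $A$, and let $0<\mu<\lambda_1$. Then $(K_1)$–$(K_3)$ hold, $C=\mu A^{-1}$ and $\sigma=\mu/\lambda_1$. For $\mu<\lambda_1/2$, transversal convergence is at best linear, and an open set of starting pairs gives the factor $\mu/(\lambda_1+\mu)$.

**Example 3.3.** Transversality cannot be dropped from Theorem 2.3(a). On $\mathbb R^2$ take $F(s,t)=(s,t+t^2)$ and $G(s,t)=(-|s|/3,0)$, so that $\sigma=1/3$. If both starting points lie on the kink $s=0$, then so do all the iterates. The method reduces to Newton's method for $t+t^2=0$, which converges quadratically near $0$.
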